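# Distributed Fractional Bayesian Learning for Adaptive Optimization without Global Identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies $N$ networked agents that minimize an average of strongly convex costs with a common unknown parameter, which they learn from noisy costs observed at their own decisions. Yang, Lei, Wen and Hong proved that fractional Bayesian learning coupled with distributed gradient descent solves this problem. They require a finite parameter set, bounded log-likelihood ratios, and, for each false parameter, an agent that can detect it at every decision. We remove these three restrictions. The same algorithm converges almost surely on any compact set $\Theta\subset\mathbb R^n$, with Gaussian noise allowed, provided the parameter is identifiable at self-confirming decisions. We then show that this condition holds for almost every problem once $N>\dim\Theta+1$, whatever the dimension of the decision. For a finite parameter set, two agents suffice. The threshold is sharp: for every $N$ there is an open set of problems with $N=\dim\Theta+1$ on which the algorithm converges to a wrong decision with high probability. Finally, a vanishing probing signal gives convergence to the optimum with no identifiability condition and any number of agents.

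## I. Introduction

### A. Backgrounds and Motivations

In source seeking, pricing and adaptive control, agents learn a model from the outcomes of the decisions that they are optimizing. This loop can stall. A wrong belief may recommend a decision at which the data never contradict that belief.

The convergence theorem of Yang, Lei, Wen and Hong [1, Theorems 3 and 4] rules this out by requiring every decision to be informative. That requirement is restrictive. Two quadratic costs with the same curvature and different centers agree on a hyperplane, where an observation of the cost cannot separate them. We ask when the requirement is needed. The answer depends on the number of agents and on the dimension of the parameter set.

### B. Problem Formulation and Challenges

Consider
$$\min_{x\in\mathbb R^p}J(x,\theta_*),\qquad J=\frac1N\sum_{i=1}^NJ_i. \tag{1}$$
The function $J_i$ is private to agent $i$, and $\theta_*$ is a fixed unknown point of a compact set $\Theta\subset\mathbb R^n$. We write $\dim\Theta$ for the upper box dimension, which is $0$ for a finite set and $d$ for a $d$-dimensional cube.

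Let $\mathcal F_t$ be the history before the observations of round $t$. Given $\mathcal F_t$, agent $i$ observes $y_i^{(t)}$ with density $f_i(\cdot|x_i^{(t)},\theta_*)$, where $x_i^{(t)}$ is its current decision. Observations of different agents may be dependent.

There are two difficulties. First, the proof in [1] starts from the convergence of finitely many belief ratios. On a continuum, $\theta_*$ may have zero prior mass, and convergence of these ratios does not give convergence of beliefs. Second, when $p\ge N$ there can be decisions at which all agents are uninformed at once, and such decisions persist under perturbation. We must show that the algorithm does not settle there.

### C. Related Works

Averaging of log-beliefs is well understood when the data do not depend on decisions, for both finite [4] and continuous [5] parameter sets. In [6], distributed optimization is coupled to a learning problem that the decisions do not affect. The bidirectional scheme considered here is that of [1], which builds on [2] and leaves continuous parameters as future work.

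Wu, Amin and Ozdaglar [3] study games with a central Bayesian belief on a finite set, and treat continuous sets through point estimates. They prove convergence to fixed points related to self-confirming equilibria [7]. Their condition for complete learning is the finite counterpart of our Assumption 5.

Incomplete learning by a single decision maker is classical [8]–[10], and our counterexample with $N=1$ follows the confounding mechanism of [9], [10]. Kaji, Kandori and Yamamoto [11] recently proved generic failure of learning with one observation and two unknown coefficients. Jin [12] shows that a posterior selects among equally well fitting parameters by the prior mass around them. Our counterexample with $N\ge2$ exploits this effect.

On the positive side, genericity of confounded learning has been examined in sequential social learning [13], [14]. Our dimension count adapts the method of embedding theorems [15]; see also [16]. Applied directly, that method makes every decision informative when $N>\dim\Theta+p$. We replace $p$ by $1$ and show that no further reduction is possible. To our knowledge, this threshold is new. Table I compares the results.

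**Table I. Conditions for almost sure convergence to the optimum**

| Result | Parameter set | Log-likelihood ratios | Identifiability assumed |
|---|---|---|---|
| [1] | finite | bounded | at every decision |
| Theorem 1 | compact | may be unbounded | at self-confirming decisions |
| Theorem 2 | compact | may be unbounded | none, for almost every problem with $N>\dim\Theta+1$ |
| Theorem 4 (with probing) | compact | may be unbounded | none |

### D. Main Contribution

1. We extend the main theorem of [1] to compact parameter sets, unbounded log-likelihood ratios, time-varying directed graphs and general square-summable stepsizes, under a weaker identifiability condition (Theorem 1). We obtain the exact decay exponent of the beliefs, and rates for the decisions (Corollary 1).
2. We prove that the weaker condition holds for almost every problem when $N>\dim\Theta+1$ (Theorem 2). When $N=\dim\Theta+1$, the algorithm itself can fail on an open set of problems (Theorem 3).
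3. We show that vanishing probing handles all remaining problems with additive noise (Theorem 4).

## II. Algorithm and Assumptions

### A. Algorithm Design

Fix a prior $\pi$ with support $\Theta$. Beliefs are densities with respect to $\pi$, and we use the same symbol for a density and its measure. Gradients are taken in $x$. For a probability measure $q$, put
$$F_i(x,q)=\int J_i(x,\theta)\,dq,\qquad F=\frac1N\sum_iF_i,\qquad x^*(q)=\arg\min_xF(x,q).$$
The solution of (1) is denoted by $x_*$.

**Algorithm 1** ([1], written for densities). Start from $q_i^{(0)}\equiv1$ and arbitrary fixed $x_i^{(0)}$. In round $t$, each agent performs the following steps.

*Belief update:*
$$b_i^{(t)}(\theta)\propto f_i(y_i^{(t)}|x_i^{(t)},\theta)^{\alpha_t}q_i^{(t)}(\theta),\qquad q_i^{(t+1)}(\theta)\propto\prod_jb_j^{(t)}(\theta)^{w_{ij}^{(t)}}. \tag{2}$$

*Decision update:*
$$x_i^{(t+1)}=\sum_jw_{ij}^{(t)}\Big[x_j^{(t)}-\alpha_t\nabla F_j(x_j^{(t)},q_j^{(t+1)})\Big]. \tag{3}$$

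### B. Assumptions

Define
$$z_i(y,x,\theta)=\log\frac{f_i(y|x,\theta_*)}{f_i(y|x,\theta)},\qquad K_i(x,\theta)=\int z_i(y,x,\theta)f_i(y|x,\theta_*)\,dy,\qquad K=\frac1N\sum_iK_i.$$

**Assumption 1 (Likelihoods).** For each $i$ and $x$, the densities $f_i(\cdot|x,\theta)$ are positive on a common set, and
$$|z_i(y,x,\theta)-z_i(y,x,\theta')|\le G_i(y,x)\|\theta-\theta'\|.$$
For some $r>\max\{2,n\}$, the moment $\int G_i(y,x)^rf_i(y|x,\theta_*)\,dy$ is bounded on bounded sets of $x$. Each $K_i$ is continuous.

**Assumption 2 (Network).** The matrices $W^{(t)}=[w_{ij}^{(t)}]$ are deterministic, nonnegative and doubly stochastic. For some $C$ and $\rho\in(0,1)$,
$$\big|[W^{(t)}\cdots W^{(s)}]_{ij}-1/N\big|\le C\rho^{t-s},\qquad t\ge s.$$

This is the property used in [1, Lemma 1]. It also holds on uniformly jointly strongly connected digraphs with self-loops, when the doubly stochastic weights on the edges are bounded below [17].

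**Assumption 3 (Stepsizes).** $0<\alpha_t<1$, $\sum_t\alpha_t^2<\infty$, and $\Lambda_t:=\sum_{s<t}\alpha_s\to\infty$.

**Assumption 4 (Costs).** Each $J_i(\cdot,\theta)$ is $\mu$-strongly convex with $L$-Lipschitz gradient. Both $J_i$ and $\nabla J_i$ are Lipschitz on bounded subsets of $\mathbb R^p\times\Theta$.

Let $E(x)=\{\theta:K(x,\theta)=0\}$ be the set of parameters that no agent can distinguish from $\theta_*$ at $x$. The set of *self-confirming decisions* is
$$\mathcal S=\{x:\ x=x^*(q)\text{ for some probability measure }q\text{ on }E(x)\}.$$
It always contains $x_*$.

**Assumption 5 (Identifiability at Self-Confirming Decisions).** $E(x)=\{\theta_*\}$ for every $x\in\mathcal S$.

**Remark 1.** The setting of [1] is a special case. There $\Theta$ is finite and $z_i$ is bounded, so $G_i$ can be taken constant. Continuity of $K_i$ follows from continuity of $f_i$ in $x$, by Scheffé's lemma and bounded convergence. Finally, [1, Assumption 5] gives $E(x)=\{\theta_*\}$ for all $x$.

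We say that the noise is *additive* if $f_i(y|x,\theta)=g_i(y-J_i(x,\theta))$, where $g_i$ is a positive density with all moments finite and
$$|\log g_i(u)-\log g_i(v)|\le C(1+|u|+|v|)|u-v|.$$
Gaussian, Laplace and logistic noise qualify. Under Assumption 4, additive noise satisfies Assumption 1, and $K_i$ is locally Lipschitz.

Put $\Delta_i(x,\theta)=J_i(x,\theta)-J_i(x,\theta_*)$ and $\Delta=(\Delta_1,\dots,\Delta_N)$. With $\hat g_i$ the characteristic function, Pinsker's inequality gives
$$\sqrt{2K_i}\ge\|g_i-g_i(\cdot-\Delta_i)\|_1\ge|\hat g_i(s)|\,|1-e^{\mathrm is\Delta_i}|.$$
Fixing a small $s>0$, we obtain for additive noise
$$K_i\ge c\,\Delta_i^2\ \text{ on bounded sets},\qquad E(x)=\{\theta:\Delta(x,\theta)=0\}. \tag{4}$$

## III. Convergence Analysis

We first reduce all beliefs to one reference sequence and bound the information that it collects. This forces the decisions toward $\mathcal S$. We then determine when $\mathcal S=\{x_*\}$.

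Assumptions 1–4 are in force throughout. Positive constants $C,c$ never depend on $t$ or $\theta$. They are deterministic in Lemmas 1 and 2, and may depend on the sample path in the later almost sure estimates. We say that $a_t\ge0$ tends to zero *on average* if $\Lambda_t^{-1}\sum_{s<t}\alpha_sa_s\to0$.

### A. Belief Convergence

Let $\bar x^{(t)}=\frac1N\sum_ix_i^{(t)}$ and $\eta_t=\rho^t+\sum_{s<t}\rho^{t-s}\alpha_s$. By Young's convolution inequality, $\sum_t\eta_t^2<\infty$.

**Lemma 1.** There is a deterministic $R$ such that $\|x_i^{(t)}\|\le R$ for all $i,t$ and $\|x^*(q)\|\le R$ for all $q$. Moreover, $\|x_i^{(t)}-\bar x^{(t)}\|\le C\eta_t$.

*Proof.* Let $C_0=\max_{i,\theta}\|\nabla J_i(0,\theta)\|$ and $X_t=\max_i\|x_i^{(t)}\|$. For a $\mu$-strongly convex function with $L$-Lipschitz gradient, a gradient step of size $\alpha\le1/L$ is a $(1-\mu\alpha)$-Lipschitz map. Hence, when $\alpha_t\le1/L$,
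$$X_{t+1}\le(1-\mu\alpha_t)X_t+\alpha_tC_0\le\max\{X_t,C_0/\mu\}.$$
For the finitely many other $t$, we have $X_{t+1}\le(1+L)X_t+C_0$. Strong convexity gives $\|x^*(q)\|\le C_0/\mu$.

The gradients in (3) are therefore bounded. Unrolling (3) and using Assumption 2 proves the last claim. ∎

Write $z_i^{(t)}(\theta)=z_i(y_i^{(t)},x_i^{(t)},\theta)$ and
$$k_t(\theta)=\frac1N\sum_iK_i(x_i^{(t)},\theta),\qquad V_t=\sum_{s<t}\alpha_sk_s,\qquad M_t=\sum_{s<t}\alpha_s\Big(\frac1N\sum_iz_i^{(s)}-k_s\Big).$$
The next lemma, proved in Appendix A, shows that the accumulated noise acts only as a bounded change of prior.

**Lemma 2.** We have
$$\mathbb E\sup_{s\ge t}\|M_s-M_t\|_\infty^r\le C\Big(\sum_{s\ge t}\alpha_s^2\Big)^{r/2}, \tag{5}$$
where $C$ depends only on $\Theta$, $r$ and the moment bound of Assumption 1 on $\{\|x\|\le R\}$. Almost surely, $M_t$ converges uniformly to a continuous function $M_\infty$. The reference beliefs
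$$d\nu_t=D_t^{-1}e^{-V_t-M_\infty}\,d\pi,\qquad D_t=\int e^{-V_t-M_\infty}\,d\pi,$$
satisfy $\|\log(q_i^{(t)}/\nu_t)\|_\infty\to0$ almost surely for every $i$.

To measure how thin the prior is, set
$$\omega(\Lambda)=1+\inf_{\epsilon>0}\Big\{\Lambda\epsilon-\log\inf_{\theta\in\Theta}\pi(B(\theta,\epsilon))\Big\}.$$
By compactness and full support, the inner infimum is positive, so $\omega(\Lambda)=o(\Lambda)$. The function $\omega$ is bounded for finite $\Theta$. It is $O(\log\Lambda)$ for a density bounded below on a cube.

The following is a pathwise form of the classical prior-mass bound on cumulative divergence [18].

**Lemma 3.** Let $\kappa_t=\int k_t\,d\nu_t$. Almost surely,
$$|\log D_t|+\sum_{s<t}\alpha_s\kappa_s+\int V_t\,d\nu_t\le C\omega(\Lambda_t),\qquad\|\nu_{t+1}-\nu_t\|_1\le C\alpha_t\kappa_t.$$

*Proof.* Assumption 1 gives $0\le k_t(\theta)\le C\|\theta-\theta_*\|$. Thus, for every $\epsilon>0$,
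$$e^{-\|M_\infty\|_\infty-C\Lambda_t\epsilon}\,\pi(B(\theta_*,\epsilon))\le D_t\le e^{\|M_\infty\|_\infty},$$
which bounds $|\log D_t|$.

Since $\alpha_tk_t$ is uniformly bounded, the ratio $D_{t+1}/D_t=\int e^{-\alpha_tk_t}d\nu_t$ is bounded away from zero, and
$$c\alpha_t\kappa_t\le1-D_{t+1}/D_t\le\alpha_t\kappa_t.$$
Hence $c\sum_{s<t}\alpha_s\kappa_s\le\log(D_0/D_t)$. By Jensen's inequality,
$$\int V_t\,d\nu_t\le\log\int e^{V_t}d\nu_t=\log(D_0/D_t).$$
Finally,
$$\|\nu_{t+1}-\nu_t\|_1=\frac{D_t}{D_{t+1}}\int\Big|e^{-\alpha_tk_t}-\frac{D_{t+1}}{D_t}\Big|\,d\nu_t\le\frac{2D_t}{D_{t+1}}\Big(1-\frac{D_{t+1}}{D_t}\Big)\le C\alpha_t\kappa_t.\qquad∎$$

### B. Decision Convergence

**Lemma 4.** Let $e_t,a_t\ge0$ satisfy $e_{t+1}\le(1-\mu\alpha_t)e_t+\alpha_ta_t$ for all $t\ge t_1$.

- (a) If $a_t\to0$ on average, then $e_t\to0$ on average.
- (b) If $\sum\alpha_ta_t<\infty$, then $\sum\alpha_te_t<\infty$.
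- (c) If $a_t\to0$, then $e_t\to0$.
- (d) If $a_t=O(\bar a_t)$, where $\bar a_t>0$ and $\bar a_{t+1}/\bar a_t=1+o(\alpha_t)$, then $e_t=O(\bar a_t)$.

*Proof.* Summation gives $\mu\sum_{s=t_1}^t\alpha_se_s\le e_{t_1}+\sum_{s=t_1}^t\alpha_sa_s$, which proves (a) and (b).

For (c), fix $\epsilon>0$. For large $t$ we have $a_t\le\mu\epsilon$, so $(e_t-\epsilon)_+$ contracts by the factor $1-\mu\alpha_t$.

For (d), take $C'$ and $t$ large. Then $e_t\le C'\bar a_t$ implies $e_{t+1}\le C'(1-\mu\alpha_t/2)\bar a_t\le C'\bar a_{t+1}$. ∎

By double stochasticity and Lemma 1, $\bar x^{(t+1)}$ is obtained from $\bar x^{(t)}$ by a gradient step on $\frac1N\sum_iF_i(\cdot,q_i^{(t+1)})$, up to an error $O(\alpha_t\eta_t)$. So, for large $t$ and all $\|x\|\le R$,
$$\|\bar x^{(t+1)}-x\|\le(1-\mu\alpha_t)\|\bar x^{(t)}-x\|+\alpha_t\Big(C\eta_t+\Big\|\frac1N\sum_i\nabla F_i(x,q_i^{(t+1)})\Big\|\Big). \tag{6}$$
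Lemmas 2 and 3 give $\|q_i^{(t+1)}-\nu_t\|_1\to0$. Therefore, uniformly in $\|x\|\le R$,
$$\|\bar x^{(t+1)}-x\|\le(1-\mu\alpha_t)\|\bar x^{(t)}-x\|+\alpha_t\big(\|\nabla F(x,\nu_t)\|+o(1)\big). \tag{7}$$
Strong convexity also gives
$$\mu\|x^*(q)-x^*(q')\|\le\|\nabla F(x^*(q),q')-\nabla F(x^*(q),q)\|. \tag{8}$$
In particular, $x^*$ is weakly continuous and is Lipschitz for $\|\cdot\|_1$.

**Lemma 5.** Almost surely, $\operatorname{dist}(x_i^{(t)},\mathcal S)\to0$ on average.

*Proof.* Let $e_t=\|\bar x^{(t)}-x^*(\nu_t)\|$. Apply (7) with $x=x^*(\nu_t)$, and then (8) and Lemma 3, to get
$$e_{t+1}\le(1-\mu\alpha_t)e_t+\alpha_t(C\kappa_t+o(1)).$$
By Lemma 3, $\kappa_t\to0$ on average. By Lemma 4(a), so does $e_t$.

Consider
$$\Phi(x,q)=\|x-x^*(q)\|+\int K(x,\theta)\,dq.$$
It is continuous on the product of $\{\|x\|\le R\}$ and the weakly compact set of probability measures on $\Theta$. It vanishes only if $x\in\mathcal S$. Hence, for each $\epsilon>0$, we have $\operatorname{dist}(x,\mathcal S)\le\epsilon+C_\epsilon\Phi(x,q)$ on this product.

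By Lemma 1 and uniform continuity, $\Phi(\bar x^{(t)},\nu_t)\le e_t+\kappa_t+o(1)$. Average over time, let $\epsilon\to0$, and use Lemma 1 again. ∎

### C. Convergence to the True Solution

The beliefs depend on the decisions through a time average. Convergence on average is therefore enough to concentrate them, and this in turn gives convergence of the iterates.

**Theorem 1.** Let Assumptions 1–5 hold, and put $Z(\theta)=K(x_*,\theta)$, which is positive for $\theta\ne\theta_*$. Almost surely, for every $i$, we have $x_i^{(t)}\to x_*$, the belief $q_i^{(t)}$ converges weakly to the point mass at $\theta_*$, and
$$\sup_{\theta\in\Theta}\Big|\frac1{\Lambda_t}\log q_i^{(t)}(\theta)+Z(\theta)\Big|\to0. \tag{9}$$

*Proof.* Assumption 5 gives $\mathcal S=\{x_*\}$. By uniform continuity, for each $\epsilon>0$,
$$\|k_t-Z\|_\infty\le\epsilon+C_\epsilon\max_i\|x_i^{(t)}-x_*\|.$$
Lemma 5 then shows that $V_t/\Lambda_t\to Z$ uniformly. Since $\log D_t=o(\Lambda_t)$, (9) holds for $\nu_t$. By Lemma 2 it holds for $q_i^{(t)}$.

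Outside any neighborhood of $\theta_*$, $Z$ is bounded away from zero. So $\nu_t$ and $q_i^{(t)}$ converge weakly to the point mass at $\theta_*$, and $\nabla F(x_*,\nu_t)\to0$. Now apply (7) with $x=x_*$, Lemma 4(c) and Lemma 1. ∎

**Corollary 1.** Under Assumptions 1–5, the following hold almost surely.

- (a) If $\Theta$ is finite and each $K_i$ is locally Lipschitz, then $q_i^{(t)}(\theta)e^{Z(\theta)\Lambda_t}$ converges to a finite positive limit that does not depend on $i$.
- (b) If $\Theta$ is finite and $\alpha_t=(t+2)^{-\gamma}$ with $\frac12<\gamma<1$, then $\|x_i^{(t)}-x_*\|=O(t^{-\gamma})$.
- (c) For general $\Theta$, take the stepsizes of (b) and additive noise. If $\|\Delta(x_*,\theta)\|\ge c\|\theta-\theta_*\|$ and $\omega(\Lambda)=O(\log\Lambda)$, then $\|x_i^{(t)}-x_*\|=O(t^{-(1-\gamma)/2}\sqrt{\log t})$.

*Proof.* By (6), $e_t=\|\bar x^{(t)}-x_*\|$ satisfies the recursion of Lemma 4 with
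$$a_t=C\eta_t+C\max_i\int\|\theta-\theta_*\|\,dq_i^{(t+1)}.$$
For finite $\Theta$, the last term is $O(e^{-c\Lambda_{t+1}})$ by (9).

(a) We have $\sum\alpha_t\eta_t<\infty$ and $\sum\alpha_te^{-c\Lambda_{t+1}}\le1/c$. Lemmas 4(b) and 1 give $\sum\alpha_t\|k_t-Z\|_\infty<\infty$, so $V_t-\Lambda_tZ$ converges. Also $D_t\to\pi(\{\theta_*\})>0$. Lemma 2 gives the claim.

(b) Here $\eta_t=O(t^{-\gamma})$ and $\Lambda_t\asymp t^{1-\gamma}$. Apply Lemmas 4(d) and 1.

(c) Since $\nabla J_i$ is Lipschitz in $\theta$,
$$|\Delta_i(x,\theta)-\Delta_i(x_*,\theta)|\le C\|x-x_*\|\,\|\theta-\theta_*\|.$$
With (4) and Theorem 1, this gives $V_t\ge c\Lambda_t\|\theta-\theta_*\|^2$ for large $t$. Lemmas 2 and 3 yield $\int\|\theta-\theta_*\|^2dq_i^{(t)}=O(\Lambda_t^{-1}\log\Lambda_t)$. Apply Lemmas 4(d) and 1. ∎

**Remark 2.** The proof of [1, Theorem 3] bounds a false belief by $e^{-(Z-\epsilon)\Lambda_t}$ for each $\epsilon>0$ and large $t$, although the statement there omits $\epsilon$. Equation (9) recovers this bound and adds the matching lower bound. Corollary 1(a) removes $\epsilon$ at the price of a random prefactor.

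### D. Convergence for Almost Every Problem

We now dispense with Assumption 5. Let $\mathcal P$ be a finite-dimensional space of Lipschitz maps $P:\Theta\to\mathbb R^N$ that contains all polynomial maps of degree at most $p+1$. For finite $\Theta$, one may take all maps. Consider the costs
$$J_i^P(x,\theta)=J_i(x,\theta)+P_i(\theta).$$
The offsets $P_i$ change neither the gradients nor the map $x^*$. They shift only the observed cost levels.

**Theorem 2.** Let Assumptions 2–4 hold, with additive noise and any decision dimension $p$.

- (a) Suppose $N>\dim\Theta+1$, and fix $\theta_*\in\Theta$. For Lebesgue-almost every $P\in\mathcal P$, the costs $J_i^P$ satisfy Assumption 5, so all conclusions of Theorem 1 hold.
- (b) If $N>2\dim\Theta+1$, then for almost every $P$ this is true for all $\theta_*\in\Theta$ simultaneously.

The exceptional sets do not depend on the prior, the noise density, the network, the stepsizes or the initial decisions.

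*Proof.* **Step 1: a failure involves finitely many parameters.** A *configuration* of order $k$ is a tuple $\mathbf v=(\theta_0,\dots,\theta_k,\lambda)$ of distinct points of $\Theta$ and a probability vector $\lambda=(\lambda_0,\dots,\lambda_k)$. Let $X(\mathbf v)$ minimize $\sum_l\lambda_lJ(\cdot,\theta_l)$. The map $X$ does not depend on $P$, and it is Lipschitz by (8).

Suppose Assumption 5 fails at $x\in\mathcal S$. We claim that $x=X(\mathbf v)$ for a configuration with $1\le k\le p+1$, $\theta_0=\theta_*$, and all $\theta_l\in E(x)$.

Indeed, $0$ lies in the convex hull of the compact set $\nabla J(x,E(x))\subset\mathbb R^p$. By Carathéodory's theorem, at most $p+1$ points of $E(x)$ are needed to represent it. If $\theta_*$ is not among them, add it with weight zero. If $\theta_*$ is the only one, add another point of $E(x)$ with weight zero. This proves the claim.

By (4), for $1\le i\le N$ and $1\le l\le k$,
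$$P_i(\theta_l)-P_i(\theta_0)=J_i(X(\mathbf v),\theta_0)-J_i(X(\mathbf v),\theta_l). \tag{10}$$
Write these $kN$ equations as $A_{\mathbf v}P=\mathbf c(\mathbf v)$. The linear map $A_{\mathbf v}:\mathcal P\to\mathbb R^{kN}$ is onto, because polynomials of degree at most $k$ interpolate arbitrary values at $k+1$ distinct points.

**Step 2: there are more equations than unknowns.** Give $\mathcal P$ a Euclidean norm, and fix $k$ and an integer $j\ge1$. Let $\Omega$ be the compact set of configurations of order $k$ with $\theta_0=\theta_*$ whose points are at least $1/j$ apart. Let $\mathcal B$ be the compact set of $P$ with $\|P\|\le j$ that satisfy (10) for some $\mathbf v\in\Omega$. It suffices to show that each such $\mathcal B$ is null.

On $\Omega$, both $A_{\mathbf v}$ and $\mathbf c(\mathbf v)$ are Lipschitz in $\mathbf v$. By compactness, the $kN$ singular values of $A_{\mathbf v}$ are bounded away from zero.

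Choose $d'$ with $\dim\Theta<d'<N-1$. The set $\Omega$ has an $\epsilon$-net with $O(\epsilon^{-k(d'+1)})$ points. Each $P\in\mathcal B$ satisfies $\|A_{\mathbf v}P-\mathbf c(\mathbf v)\|\le C\epsilon$ at some point $\mathbf v$ of the net.

For a fixed $\mathbf v$, such $P$ lie in the product of a ball of radius $j$ in $\ker A_{\mathbf v}$ and a ball of radius $O(\epsilon)$ in its $kN$-dimensional orthogonal complement. Therefore
$$\operatorname{Leb}(\mathcal B)\le C\epsilon^{k(N-1-d')}\to0\qquad(\epsilon\to0).$$
This proves (a).

For (b), let $\theta_0$ vary as well, and choose $d'$ with $\dim\Theta<d'<(N-1)/2$. The exponent becomes $k(N-1-d')-d'\ge N-1-2d'>0$. ∎

**Remark 3.** Each false parameter in a self-confirming belief must fit $N$ observations. It brings only $\dim\Theta+1$ degrees of freedom, namely its location and its weight. The decision is determined by the belief and adds none. This is why $p$ does not appear in the threshold.

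### E. Sharpness of the Threshold

A spurious self-confirming decision need not attract the algorithm. Sharpness therefore requires an argument about the dynamics, which is given in Appendix B.

**Theorem 3.** Let $N\ge1$ and $\beta\in(0,1)$. There is an instance with $p=1$ and $\dim\Theta=N-1$, with Gaussian noise, a prior of full support, weights $w_{ij}^{(t)}=1/N$ and stepsizes $\alpha_t=1/(t+t_0)$, and there is $\varepsilon>0$, with the following property.

For every $h:\mathbb R\times\Theta\to\mathbb R^N$ of $C^2$ norm at most $\varepsilon$, the costs $J_i+h_i$ satisfy Assumption 4. With probability at least $1-\beta$, Algorithm 1 applied to these costs converges to a decision at distance at least $1/4$ from the optimum.

Small polynomial offsets are admissible choices of $h$. So, for every $N$, the convergence asserted in Theorem 2(a) fails if the strict inequality is replaced by equality.

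**Remark 4.** For $N=1$, the instance has two parameters and the uniform prior. For $N\ge2$, its prior density vanishes quadratically at $\theta_*$, which Theorem 2 allows. We do not know whether one agent can be saved when $\dim\Theta\ge1$ and only smooth positive densities are admitted. We do not claim that Theorem 2(b) is sharp.

### F. Convergence for Every Problem under Vanishing Probing

The remaining problems require a change of algorithm. We use the classical ideas of diminishing excitation [19] and finite differences [20].

Agent $i$ now takes its observation at $x_i^{(t)}+\delta_t\xi_i^{(t)}$ and uses this point in (2). Here $\xi_i^{(t)}$ is uniform on the signed coordinate vectors $\pm\mathbf e_1,\dots,\pm\mathbf e_p$ and independent of $\mathcal F_t$. The update (3) is unchanged. The deterministic amplitudes $\delta_t\in(0,1]$ satisfy
$$\delta_t\downarrow0,\qquad\frac{\omega(\Lambda_t)}{\delta_t^2\Lambda_t}\to0. \tag{11}$$
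One valid choice is $\delta_t=\min\{1,\sup_{s\ge t}(\omega(\Lambda_s)/\Lambda_s)^{1/4}\}$, which depends only on the prior and the stepsizes.

**Theorem 4.** Let Assumptions 2–4 and (11) hold, with additive noise. For every $N\ge1$ and every $\theta_*\in\Theta$, the decisions and the observation points of all agents converge to $x_*$ almost surely.

*Proof.* Lemmas 1–3 and (7) hold with the same proofs, on the ball of radius $R+1$, with
$$k_t(\theta)=\frac1N\sum_i\mathbb E_\xi K_i(x_i^{(t)}+\delta_t\xi,\theta).$$
Since $\nabla\Delta_i$ is $2L$-Lipschitz in $x$,
$$2\delta|\partial_l\Delta_i(x,\theta)|\le|\Delta_i(x+\delta\mathbf e_l,\theta)|+|\Delta_i(x-\delta\mathbf e_l,\theta)|+2L\delta^2.$$
Put $\Gamma_s(\theta)=\frac1N\sum_i\|\nabla\Delta_i(x_i^{(s)},\theta)\|^2$. By (4) and the monotonicity of $\delta_t$,
$$\Gamma_s\le C\big(\delta_t^{-2}k_s+\delta_s^2\big),\qquad s\le t. \tag{12}$$

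Integrate (12) against $\nu_s$ and average over $s<t$ with weights $\alpha_s/\Lambda_t$. Lemma 3 and (11) show that $\int\Gamma_t\,d\nu_t\to0$ on average.

The mean $\bar x^{(t)}$ takes a gradient step on $J(\cdot,\theta_*)$ with an error of norm at most $\alpha_t\big[(\int\Gamma_t\,d\nu_t)^{1/2}+o(1)\big]$. By the Cauchy–Schwarz inequality and Lemmas 4(a) and 1, $\|x_i^{(t)}-x_*\|\to0$ on average.

Next, $\nabla J(x_*,\theta)=\frac1N\sum_i\nabla\Delta_i(x_*,\theta)$, so for every $s$,
$$\|\nabla J(x_*,\theta)\|^2\le2\Gamma_s(\theta)+C\max_i\|x_i^{(s)}-x_*\|^2.$$
Averaging over $s<t$ and using (12) gives, uniformly in $\theta$,
$$\|\nabla J(x_*,\theta)\|^2\le\frac{CV_t(\theta)}{\delta_t^2\Lambda_t}+o(1).$$
Integrate against $\nu_t$. Lemma 3 and (11) give $\nabla F(x_*,\nu_t)\to0$. Then (7) and Lemmas 4(c) and 1 complete the proof. ∎

## IV. Examples

### A. Quadratic Problem with an Unknown Gain

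The first experiment of [1] uses $J_i(x,\theta)=\|\theta x-c_i\mathbf 1\|^2$ with Gaussian noise. It lies outside the hypotheses of that paper, because the log-likelihood ratios are unbounded and all parameters agree at $x=0$.

Let $\Theta\subset(0,\infty)$ be any compact set. Suppose the $c_i$ are not all equal and have nonzero mean. Then every $x^*(q)$ is a nonzero multiple of $\mathbf 1$, and
$$\Delta_i(x,\theta)=(\theta-\theta_*)\big[(\theta+\theta_*)\|x\|^2-2c_i\mathbf 1^Tx\big].$$
At such an $x$, the bracket cannot vanish for two different values of $c_i$. Hence Assumption 5 holds and Theorem 1 applies.

### B. Quadratic Problem with Unknown Targets

Let $J_i(x,\theta)=\|x-s_i(\theta)\|^2+P_i(\theta)$ with Lipschitz targets $s_i$. Then $\Delta_i$ is affine in $x$, with slope $-2(s_i(\theta)-s_i(\theta_*))$.

Suppose these $N$ slopes are linearly independent for some $\theta$. Then, for every $P$, all agents confuse $\theta$ with $\theta_*$ on an affine subspace of dimension $p-N$. No choice of offsets restores the assumption of [1]. Nevertheless, by Theorem 2, Algorithm 1 succeeds for almost every $P$ with two agents if $\Theta$ is finite, and with $d+2$ agents if $\Theta$ is a $d$-dimensional cube.

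## V. Conclusion

Distributed fractional Bayesian learning converges on compact parameter sets, and it needs identifiability only at self-confirming decisions. With more than $\dim\Theta+1$ agents, this property holds for almost every problem. Over the class of priors with full support, that threshold cannot be lowered. Vanishing probing recovers the optimal decision in all other cases with additive noise. The borderline case with smooth positive priors, and costs that are not strongly convex, remain open.

## Appendix A. Proof of Lemma 2

Put $A_t=(\sum_{s\ge t}\alpha_s^2)^{1/2}$. The process $M_s(\theta)-M_s(\theta')$ is a martingale whose increments have $L^r$ norm at most $C\alpha_s\|\theta-\theta'\|$. The Burkholder–Davis–Gundy inequality and Minkowski's inequality in $L^{r/2}$ give
$$\Big\|\sup_{s\ge t}\big|(M_s-M_t)(\theta)-(M_s-M_t)(\theta')\big|\Big\|_{L^r}\le CA_t\|\theta-\theta'\|.$$

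We use Kolmogorov's chaining argument. Choose $2^{-l}\operatorname{diam}\Theta$-nets $\mathcal T_l\subset\Theta$ with $O(2^{nl})$ points, starting from $\mathcal T_0=\{\theta_*\}$. Link each point of $\mathcal T_l$ to a nearest point of $\mathcal T_{l-1}$.

The maximum of the above supremum over the links of level $l$ has $L^r$ norm at most $CA_t2^{nl/r}2^{-l}$. This is summable in $l$ because $r>n$. Each $M_s$ is continuous and vanishes at $\theta_*$, so (5) follows.

The quantity $\sup_{s,s'\ge t}\|M_s-M_{s'}\|_\infty$ is nonincreasing in $t$ and tends to zero in $L^r$. It therefore tends to zero almost surely, which gives $M_\infty$.

Unrolling (2) gives
$$\log\frac{q_i^{(t)}(\theta_*)}{q_i^{(t)}(\theta)}=\sum_{s<t}\alpha_s\sum_j[W^{(t-1)}\cdots W^{(s)}]_{ij}\,z_j^{(s)}(\theta). \tag{13}$$
Write $G_j^{(s)}=G_j(y_j^{(s)},x_j^{(s)})$. By Assumptions 1 and 2, the right side differs from $V_t+M_t$ by at most
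$$C\sum_{s<t}\rho^{t-s}\alpha_s\sum_jG_j^{(s)},$$
uniformly in $\theta$. Since $\mathbb E\sum_s(\alpha_sG_j^{(s)})^2<\infty$, we have $\alpha_sG_j^{(s)}\to0$ almost surely, so this bound tends to zero.

Thus $q_i^{(t)}\propto\exp(-V_t-M_\infty+o(1))$ uniformly in $\theta$. Normalizing proves the last claim. ∎

## Appendix B. Proof of Theorem 3

**Step 1: the instance.** Let $d=N-1$, and let $\mathbb B$ be the closed unit ball of $\mathbb R^d$, which is a single point if $d=0$. Set
$$\Theta=\{0,1\}\times\mathbb B,\qquad\theta=(\sigma,\phi),\qquad\theta_*=(0,0).$$
For a large number $T$, define
$$\varepsilon=T^{-2},\qquad\tau_t=T+\Lambda_t,\qquad\zeta_t=\begin{cases}\tau_t^{-1/2},&d\ge1,\\4/\tau_t,&d=0,\end{cases}\qquad x_c=\tfrac12-\zeta_0.$$
In this appendix, $J_i$ denotes the perturbed cost:
$$J_i=\frac{x^2}{2N}+\phi_i+h_i\quad(i\le d),\qquad J_N=\frac{x^2}{2N}-\sigma(x-x_c)+h_N.$$
Assumption 4 holds for large $T$, with $L\le2$. The noise is Gaussian with variance $1/(2N)$, so $K=\|\Delta\|^2$.

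The prior gives mass $1/2$ to each value of $\sigma$. If $d\ge1$, its conditional densities are proportional to $\|\phi\|^2e^{-T\|\phi\|^2}$ for $\sigma=0$, and to $e^{-T\|\phi\|^2}$ for $\sigma=1$.

All agents start at $1/2$. They then share one decision $x^{(t)}$ and, by (13), one belief $q^{(t)}\propto e^{-V_t-M_t}$.

Below, $O(\cdot)$ hides constants that depend only on $N$. The notation $o(\cdot)$ refers to $T\to\infty$, uniformly in $t$, in $h$, in $t_0\ge2$, and on the event (17). We fix $T$ first and $t_0$ afterwards.

**Step 2: the spurious decision.** We have
$$\Delta(x,\theta)=(\phi,-\sigma(x-x_c))+h(x,\theta)-h(x,\theta_*).$$
By the contraction principle, $\Delta(\hat x,(1,\hat\phi))=0$ at some point $(\hat x,\hat\phi)=(x_c,0)+O(\varepsilon)$.

Since $\nabla J=(x-\sigma)/N+O(\varepsilon)$, the optimum is $x_*=O(\varepsilon)$. Also, there is $\hat m=x_c+O(\varepsilon)$ with
$$(1-\hat m)\nabla J(\hat x,\theta_*)+\hat m\nabla J(\hat x,(1,\hat\phi))=0.$$

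Write $u=x-\hat x$ and $\psi=\phi-\sigma\hat\phi$. For a probability measure $\nu$, write $m=\nu(\sigma=1)-\hat m$. The functions $h$ and $\nabla h$ are $O(\varepsilon)$-Lipschitz. Expanding around $(\hat x,(\sigma,\sigma\hat\phi))$, and using $\Delta(x,\theta_*)=0$ when $\sigma=0$, we obtain
$$K(x,\theta)=(1+O(\varepsilon))(\|\psi\|^2+\sigma u^2), \tag{14}$$
$$\nabla F(x,\nu)=\frac{u-m}N+O(\varepsilon)\Big(|u|+|m|+\int\|\psi\|\,d\nu\Big). \tag{15}$$
Moreover, $\Delta(x,(1,\hat\phi))=(0,-u)+O(\varepsilon|u|)$, and replacing $\hat\phi$ by $\phi$ adds $(\psi,0)+O(\varepsilon\|\psi\|)$. Hence
$$K(x,(1,\phi))-K(x,(1,\hat\phi))=\|\psi\|^2+O(\varepsilon)(\|\psi\|^2+\|\psi\||u|). \tag{16}$$

**Step 3: the noise is small.** Consider the event
$$\|M_t-M_\infty\|_\infty\le\varepsilon\zeta_t\quad\text{for all }t\ge0. \tag{17}$$
Since $\alpha_t\le1/L$ for all $t$, the radius $R$ of Lemma 1 is $O(1)$. So is the constant in (5), where we take $r=N+2$.

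We have $\sum_{s\ge t}\alpha_s^2\le2/(t+t_0)$ and $1/\zeta_t\le T+\log(t+t_0)$. By Markov's inequality and a union bound, (17) fails with probability at most
$$O(\varepsilon^{-r})\sum_{l\ge t_0}(T+\log l)^rl^{-r/2}.$$
This is less than $\beta$ for large $t_0$.

From now on we argue pathwise on (17). There $\|M_\infty\|_\infty\le\varepsilon$, and $\|q^{(t)}-\nu_t\|_1=O(\varepsilon\zeta_t)$.

**Step 4: an invariant region.** Let $u_t=x^{(t)}-\hat x$ and $m_t=\nu_t(\sigma=1)-\hat m$. We prove by induction that
$$\tfrac12\le m_t/\zeta_t\le2,\qquad|u_t-m_t|\le\zeta_t/10. \tag{18}$$
At $t=0$, both $u_0$ and $m_0$ equal $\zeta_0+O(\varepsilon)$, and $\varepsilon=o(\zeta_0)$. So (18) holds. Assume now that it holds up to time $t$.

*Conditional beliefs.* Suppose $d\ge1$, and put $v=\sqrt{\tau_t}\,\psi$. The induction hypothesis gives $\sum_{s<t}\alpha_s|u_s|=O(\sqrt{\tau_t})$.

Use (14) for $\sigma=0$. For $\sigma=1$, use (16) and $T|\psi^T\hat\phi|=o(1)\|v\|$. Under $\nu_t$, the conditional density of $v$ given $\sigma$ is then proportional to
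$$\|v\|^{2(1-\sigma)}\exp\big(-\|v\|^2+o(1)(1+\|v\|^2)\big),$$
on a domain that contains the ball of radius $\sqrt T/2$ about the origin. By dominated convergence,
$$\mathbb E_{\nu_t}[\|v\|^2\mid\sigma]=\tfrac d2+1-\sigma+o(1),\qquad\mathbb E_{\nu_t}[\|v\|^4\mid\sigma]=O(1).$$

Let $\chi=1$ if $d\ge1$, and $\chi=0$ if $d=0$, in which case $\psi=0$. In both cases, (14) gives
$$\mathbb E_{\nu_t}[k_t\mid\sigma=0]-\mathbb E_{\nu_t}[k_t\mid\sigma=1]=\chi\zeta_t^2-u_t^2+o(\zeta_t^2).$$
In both cases we also have $\mathbb E_{\nu_t}[k_t^2\mid\sigma]=O(\zeta_t^4)$ and $\int\|\psi\|\,d\nu_t=O(\zeta_t)$.

*First part of (18).* Since $\nu_{t+1}\propto e^{-\alpha_tk_t}\nu_t$, the log-odds of $\{\sigma=1\}$ change by $\alpha_t(\chi\zeta_t^2-u_t^2+o(\zeta_t^2))$. As $\nu_t(\sigma=1)=\frac12+o(1)$, it follows that
$$m_{t+1}-m_t=\frac{\alpha_t}4\big(\chi\zeta_t^2-u_t^2+o(\zeta_t^2)\big).$$
Directly from the definition,
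$$\zeta_{t+1}-\zeta_t=-\frac{\alpha_t}4\big(1-\chi+o(1)\big)\zeta_t^2.$$
Hence $\varrho_t=m_t/\zeta_t$ satisfies
$$\varrho_{t+1}-\varrho_t=\frac{\alpha_t\zeta_t}4\Big(\chi+(1-\chi)\varrho_t-\frac{u_t^2}{\zeta_t^2}+o(1)\Big).$$
This increment is $o(1)$. If $\varrho_t\le0.6$, the bracket is at least $0.5-0.7^2+o(1)>0$. If $\varrho_t\ge1.9$, it is at most $2-1.8^2+o(1)<0$. So $\varrho_{t+1}\in[\frac12,2]$ for large $T$.

*Second part of (18).* The moment bounds above and (17) give
$$\|q^{(t+1)}-\nu_t\|_1=O(\varepsilon\zeta_t+\zeta_t^2)=o(\zeta_t).$$
By (3) and (15),
$$u_{t+1}=u_t-\frac{\alpha_t}N(u_t-m_t)+\alpha_t\,o(\zeta_t).$$
The increments of $m_t$ and $\zeta_t$ are both $\alpha_t\,o(\zeta_t)$. Therefore, for large $T$,
$$|u_{t+1}-m_{t+1}|\le\Big(1-\frac{\alpha_t}N\Big)\frac{\zeta_t}{10}+\alpha_t\,o(\zeta_t)\le\frac{\zeta_{t+1}}{10}.$$
This closes the induction.

Since $\zeta_t\to0$, (18) gives $x^{(t)}\to\hat x$ on the event (17). Finally, $\hat x-x_*=\frac12+o(1)\ge\frac14$ for large $T$. ∎
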